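# RESETS TURN A PRODUCT INTO A SUM: MINIMAX PAC LEARNING FOR LOW-RANK MDPS WITH A SIMULATOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The number of episodes needed to learn a low-rank Markov decision process (MDP) is proportional to the product of its rank $d$ and the entropy $\log|\Theta|$ of the model class. We ask whether this product remains necessary when the learner can return to states it has already seen. For time-homogeneous MDPs with horizon $H$, $A$ actions, and known per-step rewards in $[0,1]$, we show that the minimax number of simulator queries for finding an $\epsilon$-optimal policy is
$$\frac{H^3A\,(d+\log|\Theta|)}{\epsilon^2}+\frac{H^2dA\log|\Theta|}{\epsilon}$$
up to logarithmic factors. Thus the product becomes a sum in the leading term and survives at order $1/\epsilon$. Our algorithm boosts maximum-likelihood estimates and queries only visited states, while our lower bound allows queries at arbitrary states. We also show that the saving is specific to optimization: the minimax cost of evaluating all policies is $H^3dA\log|\Theta|/\epsilon^2$ queries, up to logarithmic factors.

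## 1 INTRODUCTION

Low-rank MDPs are a standard model for exploration with an unknown representation (Agarwal et al., 2020). Huang & Cheng (2026) recently determined their online PAC complexity: in the homogeneous setting, about $H^3dA\log|\Theta|/\epsilon^2$ episodes are necessary and sufficient. Their hard instance has about $HdA$ exits, one of which is biased by a hidden parity of a random context. Contexts essentially never repeat, so ruling out one exit costs as much as learning the parity. This is the source of the product $d\log|\Theta|$.

Many agents are trained in simulators that can save and restore a state. Such an agent can test an exit by repeating a single context, and it needs to learn the parity only once. The same observation does not immediately apply to other low-rank MDPs, for two reasons. First, next states generally range over a large space, where even testing a fitted kernel at one state-action pair can cost a factor $\log|\Theta|$. Second, the distributions on which the model must be accurate are unknown, and there may be exponentially many of them. We therefore ask:

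*With a simulator, must the rank and the model-class entropy still multiply?*

We determine the answer up to logarithmic factors in all parameters.

- **Algorithm.** We propose *audited boosting*. It uses resets to check a fitted model at a cost with no polynomial dependence on $\log|\Theta|$, and it refits where the check fails. The class is accessed through $\widetilde O(d)$ calls to maximum-likelihood estimation (MLE).
- **Upper bound.** The algorithm attains the rate in the abstract. Its number of *single transitions* is smaller than the optimal number of online *episodes* by a factor $\min\{d,\log|\Theta|,H/\epsilon\}$, up to logarithms.
- **Lower bounds.** Every term is necessary, even when arbitrary states can be queried. Hence resets and a full generative model have the same minimax rate. For evaluating all policies, the product remains in the leading term.

The last result shows that the additive rate cannot come from a model whose trajectory laws are $\epsilon/H$-accurate in total variation. We learn such a model only to accuracy about $\sqrt{\epsilon/H}$. We then refine its predictions for a few value functions.

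### 1.1 Related work

**Online learning in low-rank MDPs.** Agarwal et al. (2020), Uehara et al. (2022), and Agarwal & Zhang (2022) give polynomial bounds, and Huang & Cheng (2026) obtain the optimal rate. All of these bounds multiply $d$ by $\log|\Theta|$. Our first phase adapts the first-mark comparison and volume potential of Huang & Cheng. Our lower bounds reuse their waiting construction.

**Simulators.** The tabular rate is due to Azar et al. (2013) and holds without a lower-order term (Li et al., 2024). Yin et al. (2022) use core sets of visited pairs with known features. Mhammedi et al. (2024) use resampling to estimate squared Bellman errors. Their SimGolf algorithm needs only $Q^\star$-realizability, but its bound is multiplicative. Our outer loop follows the variance-reduction idea of Sidford et al. (2018). Combination locks with rich observations appear in the lower bounds of Sekhari et al. (2021) and Krishnamurthy et al. (2025).

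**Collaborative learning.** For noiseless classification on several given distributions, Blum et al. (2017) show that the number of distributions and the class complexity add. We borrow the weight-doubling scheme of Chen et al. (2018) and Nguyen & Zakynthinou (2018), which derives from boosting (Freund & Schapire, 1997). Hanashiro et al. (2026) show that label noise makes the required tests expensive and can force a multiplicative cost. We carry out the tests by resampling, with a multiscale allocation known as Levin's work investment strategy (Goldreich, 2014).

Table 1: Number of transitions for homogeneous low-rank MDPs, with $\Lambda=\log\lvert\Theta\rvert$ and logarithms omitted. An episode counts as $H$ transitions.

| Result | Access | Bound | Transitions |
|---|---|---|---|
| Huang & Cheng (2026) | Episodes | Upper, lower | $H^4dA\Lambda/\epsilon^2$ |
| SimGolf | Local | Upper | $\mathrm{poly}(H)\,d^2A^2\Lambda/\epsilon^4$ |
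| Theorems 3 and 10 | Local or global | Upper, lower | $H^3A(d+\Lambda)/\epsilon^2+H^2dA\Lambda/\epsilon$ |
| Theorems 4 and 11 (evaluating all policies) | Local or global | Upper, lower | $H^3dA\Lambda/\epsilon^2$ |

## 2 Preliminaries and problem formulation

**Notation.** We write $\lesssim$ for inequality up to an absolute constant. The notation $\widetilde O$ hides powers of the logarithms of $H,d,A,1/\epsilon,1/\delta$, and $\log|\Theta|$. For finite nonnegative measures $p,q$, let $pf=\sum_xp(x)f(x)$ and $D^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. For $0\le f\le1$, the triangle inequality gives
$$|\sqrt{pf}-\sqrt{qf}|\le D(p,q),\qquad pf\le2qf+2D^2(p,q).\tag{1}$$
Also $D^2(\sum_jp_j,\sum_jq_j)\le\sum_jD^2(p_j,q_j)$, and $D$ bounds the total variation distance of probability laws. If $p,q$ are laws of a sequence, with conditional laws $p_h,q_h$ given the past, then Lemma D.2 of Foster et al. (2024) states that
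$$D^2(p,q)\le7\,\mathbb E_p\sum_hD^2(p_h,q_h).\tag{2}$$

**Episodic MDPs.** The MDP has a countable state space, $A\ge2$ actions, horizon $H\ge2$, initial state $s_1$, known rewards $r_h(s,a)\in[0,1]$, and one unknown kernel $P^\star$. For a general state space, read sums as integrals against a dominating measure with an atom at $s_1$. Write $z=(s,a)$ and $[Pf](z)=\sum_{s'}P(s'\mid z)f(s')$. Let $V_P^\pi$ be the expected return of $\pi$ under $P$.

**Definition 1 (Simulators).** A *query* at $z$ returns an independent sample from $P^\star(\cdot\mid z)$. A *local* simulator accepts pairs whose state is $s_1$ or an earlier response. A *global* simulator accepts all pairs.

**Assumption 2 (Low rank and realizability).** We have $P^\star\in\Theta$ for a known finite class with $|\Theta|\ge2$. Each $P\in\Theta$ factors as $P(s'\mid z)=\phi(z)^\top\mu(s')$ with values in $\mathbb R^d$.

A learner is $(\epsilon,\delta)$-PAC with $N$ queries if it makes at most $N$ queries and returns an $\epsilon$-optimal policy with probability at least $1-\delta$. The policy is executed without the simulator. Our upper bounds need no norm conditions on the factors. Our hard instances satisfy the usual ones, $\|\phi\|_2\le1$ and $\|\sum_{s'}\mu(s')f(s')\|_2\le\sqrt d$ for $0\le f\le1$.

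**MLE oracle.** The oracle returns a kernel whose total log-likelihood is within $\log(|\Theta|/\delta)$ of the maximum. We allow exact integration and planning in fitted kernels and make no claim about running time.

## 3 Algorithm and sample complexity

In the algorithm and its analysis we divide rewards by $H$, so returns lie in $[0,1]$. Theorems use the original scale. Set
$$L=\Big\lceil C_1\log\frac{H^2dA\log(e|\Theta|)}{\epsilon\delta}\Big\rceil,\qquad \ell=\lceil\log|\Theta|\rceil+L,\qquad R=20L+1,$$
$$1/\alpha=\lceil C_2L^2H/\epsilon\rceil,\qquad\eta=\alpha/H.$$
The absolute constant $C_2$ is fixed in Appendix A.6. We then take $C_1$ so large that each polynomial in $H,d,A,\ell,L,1/\alpha$ occurring in the proof is at most $\delta e^{L/4}$. "With high probability" means that the failure probability is at most $2^{-L}$ times such a polynomial. All failure probabilities therefore sum to at most $\delta$.

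**Model estimation.** The subroutine $\mathrm{Probe}(\sigma,n)$ draws one pair $z\sim\sigma$. It then repeats the following $n$ times: query $z$, obtain $s'$, and query $(s',a')$ for a uniform action $a'$. To *fit* a model is to call the MLE oracle on all transitions collected by probes so far.

The algorithm keeps a list $\mathcal Z$ of *anchors*, with repetitions allowed. The first anchor is a dummy pair $z_0$ that leads to $s_1$ under every kernel. Define
$$\nu_P=\sum_{z\in\mathcal Z}P(\cdot\mid z),\qquad\nu=\nu_{P^\star}.$$

**Finding anchors.** Given a fit $\widehat P$, let $U(z)=\{s':\widehat P(s'\mid z)>8\nu_{\widehat P}(s')\}$. A transition $(z,s')$ is *marked* if $s'\in U(z)$. Let $\widehat C(\pi)$ and $C(\pi)$ be the probabilities that an episode of $\pi$ contains a mark under $\widehat P$ and $P^\star$, respectively.

**Auditing a fitted model.** Fix functions $W_2,\dots,W_{H+1}$ with values in $[0,1]$. Let $\mathcal T=\{\eta,2\eta,\dots,1\}$, and let $\mathcal B$ consist of the sets $\{W_h\ge t\}$, $t\in\mathcal T$, and their complements. Define the pseudometric
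$$D_W(p,q)=\max_{B\in\mathcal B}\big|\sqrt{p(B)}-\sqrt{q(B)}\big|\le D(p,q).$$
An *audit* of $P$ performs $L$ independent trials for every anchor and every $t\in\mathcal T$. A trial queries the anchor to obtain a state $S$. For each action $a$, it queries $(S,a)$ exactly $\lceil16L/(t\alpha)\rceil$ times and forms the empirical law $\hat p_a$. Its label is
$$Y=\mathbf 1\Big\{\max_aD_W\big(\hat p_a,P(\cdot\mid S,a)\big)>\tfrac12\sqrt{t\alpha}\Big\}.$$
Put $w_z(s)=\min\{1,P(s\mid z)/\nu_P(s)\}$, with value one if $\nu_P(s)=0$. A pair $z$ *fails* the audit if
$$\sum_{\text{trials}}w_z(S)\,Y>108L,\tag{3}$$
and it *passes* otherwise. The same trials serve every $z$.

**Boosting and planning.** The second phase concentrates its probes on pairs that have failed earlier audits. It takes the median prediction of $R$ fits and uses this prediction in value iteration.

---

**Algorithm 1** Audited boosting for low-rank MDPs

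*Phase I.* Whenever a pair $z$ joins $\mathcal Z$, call $\mathrm{Probe}$ with the point mass at $z$ and $n=20A\ell/\eta$.

1. Initialize $\mathcal Z=(z_0)$ and probe $z_0$ in this way.
2. Repeat at most $dL$ times, and abort if the loop is exhausted:
   - Fit $\widehat P$ and find $\pi$ maximizing $\widehat C(\pi)$. If $\widehat C(\pi)\le3000\alpha$, go to Phase II.
   - Run $L/\alpha$ episodes of $\pi$ in the simulator. For each of the first $L$ marked episodes, append to $\mathcal Z$ the pair at which its first marked transition starts.

*Phase II.* Keep $\widehat P$ and $\mathcal Z$ fixed. Set $m=|\mathcal Z|$, $M=mAR\ell/\eta$, and $Q=0$.

3. Repeat for $L$ epochs:
   - Set $W_h=\max_aQ_h(\cdot,a)$ and $W_{H+1}=0$.
   - Form a *pool* consisting of $z_0$ and $M$ independent pairs. Each pair combines the response of a uniform anchor with a uniform action.
   - For $j=1,\dots,R$: give each pool element the weight $2^{\text{number of audits it has failed}}$, and normalize to obtain $\sigma_j$. Call $\mathrm{Probe}(\sigma_j,10A/(\alpha\eta))$ independently $26\ell$ times. Fit $P_j$ and audit it.
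   - Set $q_h(z)=\operatorname{median}_j[P_jW_{h+1}](z)$ and $V_{H+1}=0$. For $h=H,\dots,1$, update
$$Q_h=\operatorname{clip}_{[0,(H-h+1)/H]}\big(r_h+q_h+\widehat P(V_{h+1}-W_{h+1})\big),\qquad V_h=\max_aQ_h(\cdot,a).$$
4. Return the greedy policy of $Q$.

---

## 4 Theoretical guarantees

**Theorem 3 (Upper bound for policy learning).** *Let $0<\epsilon\le H$ and $0<\delta<1$. Under Assumption 2, Algorithm 1 is $(\epsilon,\delta)$-PAC with a local simulator. It makes $\widetilde O(d)$ MLE calls, and its number of queries is*
$$\widetilde O\left(\frac{H^3A\,(d+\log|\Theta|)}{\epsilon^2}+\frac{H^2dA\log|\Theta|}{\epsilon}\right).$$

The additive term dominates when $\epsilon\le H/\min\{d,\log|\Theta|\}$. Running the first phase alone at a higher accuracy gives a second guarantee.

**Theorem 4 (Upper bound for uniform evaluation).** *Under the same conditions, Phase I with $1/\alpha=\lceil10^4H^2/\epsilon^2\rceil$ uses $\widetilde O(H^3dA\log|\Theta|/\epsilon^2)$ local queries. With probability at least $1-\delta$, it gives $\sup_\pi|V^\pi_{\widehat P}-V^\pi_{P^\star}|\le\epsilon$.*

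### 4.1 Proof overview

The analysis consists of five lemmas, proved in Appendix A.

**MLE error.** Define the one-step and two-step errors
$$e_P(z)=D^2\big(P^\star(\cdot\mid z),P(\cdot\mid z)\big),\qquad\bar e_P(s)=\sum_ae_P(s,a),\qquad b_P=e_P+P^\star\bar e_P.$$

**Lemma 5 (Accuracy of the fits).** *With high probability, every fit $P$ satisfies, for the current anchors,*
$$D^2(\nu,\nu_P)+\nu\bar e_P\le\eta,\tag{4}$$
*and every fit $P_j$ in Phase II also satisfies $\sigma_j\{z:b_{P_j}(z)>\alpha\eta\}\le1/8$.*

**Coverage.** A substochastic kernel $T$ defines a process that is killed after $z$ with probability $\kappa(z)=1-[T1](z)$. Functions of the current state or pair are zero after killing. For a sequence of functions $g=(g_h)$, put
$$\|g\|=\sup_\pi\mathbb E_{T,\pi}\sum_{h=1}^H|g_h(s_h,a_h)|.$$

**Lemma 6 (Anchors cover all policies).** *With high probability, Phase I does not abort, $m\le1+dL^2$, and the following hold.*

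*(i) For every $\pi$, $|V^\pi_{\widehat P}-V^\pi_{P^\star}|\le15\sqrt\alpha+4900\alpha$.*

*(ii) There is a kernel with $T(\cdot\mid z)\le\min\{P^\star(\cdot\mid z),32\nu\}$ and $\|\kappa\|\le5000\alpha$.*

We use this $T$ from now on. Under any policy, the law of each surviving state is at most $32\nu$. Hence a stage-independent function $g\ge0$ satisfies
$$\|g\|\le32H\sum_{s,a}\nu(s)g(s,a).\tag{5}$$
In particular, $\|e_P\|\le32\alpha$ for every fit $P$.

**Auditing and boosting.** Define
$$p_z=\min\{P^\star(\cdot\mid z),\nu\},\qquad g_P(s)=\min\Big\{1,\ \alpha^{-1}\max_aD_W^2\big(P^\star(\cdot\mid s,a),P(\cdot\mid s,a)\big)\Big\}.$$

**Lemma 7 (Audit).** *Suppose $P$ satisfies (4). With high probability, every pool element with $b_P(z)\le\alpha\eta$ passes the audit, and every element that passes satisfies $p_zg_P\le450\eta+4e_P(z)$.*

The truncation in $g_P$ matters. It lets importance weights with squared Hellinger error $\eta$ certify squared prediction errors at the much smaller scale $\alpha\eta$. To state the resulting guarantee, let $\mathbb V(f)=\|\operatorname{Var}_{P^\star(\cdot\mid z)}f_{h+1}\|$ be the largest total variance of a sequence $f$.

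**Lemma 8 (Boosted prediction).** *With high probability, every epoch satisfies*
$$\|q_h-P^\star W_{h+1}\|\lesssim L\alpha\sqrt{1+\mathbb V(W)}.$$

**Variance reduction.** Call $Q$ *admissible* if $0\le Q_h\le(H-h+1)/H$. Write $V_h=\max_aQ_h(\cdot,a)$, $V_{H+1}=0$, and $\mathcal E(Q)=\|Q_h-r_h-TV_{h+1}\|$.

**Lemma 9 (Total variance).** *For admissible $Q,Q'$,*
$$\mathbb V(V)\lesssim1+\mathcal E(Q),\qquad\mathbb V(V-V')\lesssim L\big(\alpha+\mathcal E(Q)+\mathcal E(Q')\big).$$

**Combining the bounds.** The update applies the coarse model $\widehat P$ only to $V-W$, whose variance shrinks with the Bellman residual. Lemmas 8 and 9 imply that an epoch replaces a residual $\mathcal E$ by at most $\mathcal E/2+O(L^2\alpha)$. Appendix A.6 derives this recursion and counts the queries.

## 5 Lower bounds

Both lower bounds allow a global simulator and unlimited computation. For a sufficiently large absolute constant $C_3$, assume
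$$d\ge8,\quad A\ge2,\quad\Lambda\ge2\log(HdA),\quad H\ge C_3\log(d\Lambda),\quad0<\epsilon\le H/128,\tag{6}$$
and put $\lambda=\log(H^2dA\Lambda/\epsilon)$.

**Theorem 10 (Lower bound for policy learning).** *Under (6), there are a known reward and a class of kernels with rank at most $d$ and $\log|\Theta|\le\Lambda$ on which every $(\epsilon,1/4)$-PAC learner requires*
$$N=\Omega\left(\frac{H^3A}{\epsilon^2}\Big(d+\frac\Lambda\lambda\Big)+\frac{H^2dA\Lambda}{\lambda^2\epsilon}\right).$$

This matches Theorem 3 up to logarithms. The two terms of order $1/\epsilon^2$ follow from bandit-type arguments, and the first is the familiar tabular rate. For the last term, one hidden exit occasionally produces a key to a short combination lock. Keys are points on a random polynomial, so they resemble ordinary states until about $\Lambda/\lambda^2$ of them have been generated. The learner cannot tell which states are worth revisiting.

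**Theorem 11 (Lower bound for uniform evaluation).** *Under (6), there are a known reward and a class of kernels with rank at most $d$ and $\log|\Theta|\le\Lambda$ with the following property. Any algorithm whose output satisfies $\sup_\pi|\widehat V(\pi)-V^\pi_{P^\star}|\le\epsilon$ with probability at least $3/4$ on every member requires $N=\Omega(H^3dA\Lambda/\epsilon^2)$.*

This matches Theorem 4. Both proofs are in Appendix B.

## 6 Conclusion

We determined the simulator complexity of homogeneous low-rank MDPs up to logarithmic factors. Discovering where policies can go costs the product of rank and entropy, at order $1/\epsilon$. Choosing a near-optimal policy then costs their sum, at order $1/\epsilon^2$. For stage-dependent kernels, adding the stage to the state and applying Theorem 3 gives $\widetilde O(H^4A(d+\log|\Theta|)/\epsilon^2+H^4dA\log|\Theta|/\epsilon)$ queries. We leave open the sharp rate in that setting and a polynomial-time implementation.

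## REFERENCES

A. Agarwal, S. Kakade, A. Krishnamurthy, and W. Sun. FLAMBE: Structural complexity and representation learning of low rank MDPs. *NeurIPS*, 2020.

A. Agarwal and T. Zhang. Model-based RL with optimistic posterior sampling: Structural conditions and sample complexity. *NeurIPS*, 2022.

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. *NeurIPS*, 2017.

J. Chen, Q. Zhang, and Y. Zhou. Tight bounds for collaborative PAC learning via multiplicative weights. *NeurIPS*, 2018.

D. J. Foster, Y. Han, J. Qian, and A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122, 2024.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

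O. Goldreich. On multiple input problems in property testing. *RANDOM*, 2014.

R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

R. Huang and J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975, 2026.

A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.

G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.

Z. Mhammedi, D. J. Foster, and A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417, 2024.

H. Nguyen and L. Zakynthinou. Improved algorithms for collaborative PAC learning. *NeurIPS*, 2018.

A. Sekhari, C. Dann, M. Mohri, Y. Mansour, and K. Sridharan. Agnostic reinforcement learning with low-rank MDPs and rich observations. *NeurIPS*, 2021.

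A. Sidford, M. Wang, X. Wu, L. Yang, and Y. Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*, 2018.

M. Uehara, X. Zhang, and W. Sun. Representation learning for online and offline RL in low-rank MDPs. *ICLR*, 2022.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

## A Proof of the upper bounds

Property (4) is determined when a fit is made. Later concentration bounds are applied conditionally on the past, whenever the current fit has this property.

### A.1 Proof of Lemma 5: MLE error

Fix $P$ and $z$. Let $x$ be the squared Hellinger distance between the laws of one two-step repetition under $P^\star$ and $P$. Data processing gives $e_P(z)\le x$. Consider the law that uses $P^\star$ for the first step and $P$ for the second. Its squared distances to the two preceding laws are $[P^\star\bar e_P](z)/A$ and $e_P(z)$, respectively. The triangle inequality gives $[P^\star\bar e_P](z)\le4Ax$, and hence $b_P(z)\le5Ax$.

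The square root of the likelihood ratio of $P$ to $P^\star$ on $\mathrm{Probe}(\sigma,n)$ therefore has conditional mean
$$\mathbb E_{z\sim\sigma}(1-x/2)^n\le\mathbb E_{z\sim\sigma}\,e^{-nb_P(z)/(10A)}.$$
Dividing by the right side and multiplying over probes gives a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$ it stays below $e^\ell$ for all $P\in\Theta$ and all times. A fit has likelihood ratio at least $e^{-\ell}$. Thus every fit satisfies
$$\sum_{\text{probes so far}}-\log\mathbb E_{z\sim\sigma}\,e^{-nb_P(z)/(10A)}\le2\ell.$$

All terms are nonnegative. Keeping the anchor probes gives $\sum_{z\in\mathcal Z}b_P(z)\le\eta$, which implies (4) by subadditivity of $D^2$. Keeping the $26\ell$ probes of round $j$ gives $\mathbb E_{\sigma_j}[1-e^{-b_{P_j}/(\alpha\eta)}]\le1/13$. The second claim follows because $13(1-e^{-1})>8$. □

### A.2 Proof of Lemma 6: coverage

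Fix an iteration, and write $\hat\nu=\nu_{\widehat P}$ and $\hat e=e_{\widehat P}$.

**Step 1: compare trajectories up to the first mark.** Cut each trajectory immediately after its first marked transition. Under $\widehat P$, the law of $s_h$ restricted to unmarked prefixes is at most $8\hat\nu$. Applying (1) to $\max_a\hat e(\cdot,a)/2$ and using (4) gives $\hat\nu[\max_a\hat e]\le4\eta$. The expected sum of $\hat e$ along the cut trajectory is therefore at most $32\alpha$. By (2), for every policy,
$$D(\text{cut law under }\widehat P,\ \text{cut law under }P^\star)\le15\sqrt\alpha.\tag{7}$$

**Step 2: most first marks reveal a new direction.** Call $z$ *novel* if $P^\star(B\mid z)>\nu(B)+\eta$ for some set $B$. If $z$ is not novel and $U=U(z)$, then (1) and (4) give
$$P^\star(U\mid z)\le2\hat\nu(U)+3\eta\le\tfrac14\widehat P(U\mid z)+3\eta.$$
Since $\widehat P(U\mid z)\le2P^\star(U\mid z)+2\hat e(z)$, we obtain $\widehat P(U\mid z)\le12\eta+4\hat e(z)$.

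The fitted probability of a first mark at a pair that is not novel is thus at most $140\alpha$. By (1) and (7), its true probability is at most $(12+15)^2\alpha=729\alpha$. If $\widehat C(\pi)>3000\alpha$, the same comparison gives $C(\pi)\ge(54-15)^2\alpha=1521\alpha$. With high probability, at least $L$ of the $L/\alpha$ episodes are then marked. Each marked episode independently yields a novel pair with probability at least $1/2$. So, with high probability, every iteration that does not stop adds a novel anchor.

**Step 3: bound the number of iterations.** The rows of $P^\star$, including that of $z_0$, span a space of dimension at most $d+1$. Let $\mathbb B$ be its $L_1$ unit ball, and define
$$\mathcal K=\eta\mathbb B+\sum_{z\in\mathcal Z}[-1,1]\,P^\star(\cdot\mid z).$$
Every $x\in\mathcal K$ has $|x(B)|\le\nu(B)+\eta$ for every set $B$. If $p$ is the row of a novel pair, then $\mathcal K+p$ and $\mathcal K-p$ are disjoint. Adding this anchor at least doubles the volume. Since $\eta\mathbb B\subseteq\mathcal K\subseteq(\eta+1+dL^2)\mathbb B$, the number of doublings is at most $(d+1)\log_2(1+(1+dL^2)/\eta)<dL$. Hence the stopping test is met.

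**Step 4: conclude.** On stopping, $\widehat C(\pi)\le3000\alpha$ for every policy. By (7), $C(\pi)\le(55+15)^2\alpha=4900\alpha$. Splitting the return according to whether a mark occurs proves (i).

For (ii), set $T(s'\mid z)=\min\{P^\star(s'\mid z),32\nu(s')\}\,\mathbf 1\{s'\notin U(z)\}$. Outside $U(z)$ we have, pointwise,
$$P^\star\le2\widehat P+2\big(\sqrt{P^\star}-\sqrt{\widehat P}\big)^2\le32\nu+32\big(\sqrt\nu-\sqrt{\hat\nu}\big)^2+2\big(\sqrt{P^\star}-\sqrt{\widehat P}\big)^2.$$
Thus $\kappa(z)\le P^\star(U(z)\mid z)+32\eta+2\hat e(z)$. Surviving prefixes are unmarked and $T\le P^\star$, so the first term has norm at most $\sup_\pi C(\pi)$. With (5), this gives $\|\kappa\|\le(4900+32+64)\alpha$. □

### A.3 Proof of Lemma 7: the audit

**Step 1: the labels estimate $g_P$.** An average $\hat p$ of $n$ Bernoulli$(p)$ variables satisfies $\mathbb P(|\sqrt{\hat p}-\sqrt p|>x)\le2e^{-nx^2}$. This follows from Chernoff's bound, since relative entropy is at least $D^2$. In a trial at scale $t$ with $S=s$, we therefore have
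$$\max_aD_W\big(\hat p_a,P^\star(\cdot\mid s,a)\big)\le\tfrac14\sqrt{t\alpha}$$
except with probability $2A|\mathcal B|e^{-L}\le\eta$. On this event, $Y=1$ if $t\le g_P(s)$, and $Y=0$ if $t\ge16g_P(s)$. Hence $y(s)=\eta\sum_{t\in\mathcal T}\mathbb P(Y=1\mid S=s,t)\in[0,1]$ satisfies
$$g_P-2\eta\le y\le16g_P+\eta.\tag{8}$$
The statistic in (3) is a sum of independent $[0,1]$ variables with mean $(L/\eta)\,\nu[w_zy]$.

**Step 2: the weights approximate $p_z$.** We have $w_z\nu_P=\min\{P(\cdot\mid z),\nu_P\}$. Comparing square roots pointwise gives $D(p_z,w_z\nu_P)\le\sqrt{e_P(z)}+\sqrt\eta$. Since $w_z\le1$, we also have $D(w_z\nu_P,w_z\nu)\le\sqrt\eta$. Therefore
$$D^2(p_z,w_z\nu)\le2e_P(z)+8\eta.\tag{9}$$

**Step 3: apply the threshold.** If $b_P(z)\le\alpha\eta$, then $e_P(z)\le\eta$ and $p_zg_P\le[P^\star\bar e_P](z)/\alpha\le\eta$. Equations (1), (8), and (9) give $\nu[w_zy]\le34\eta+20\eta=54\eta$. By Chernoff's bound, $z$ fails with probability at most $e^{-18L}$.

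If $\nu[w_zy]>216\eta$, then $z$ passes with probability at most $e^{-27L}$. Otherwise the same three equations give
$$p_zg_P\le2\eta+432\eta+2(2e_P(z)+8\eta)=450\eta+4e_P(z).$$
A union bound over the pool completes the proof. □

### A.4 Proof of Lemma 8: boosting

**Step 1: control every pool element.** By Lemmas 5 and 7, the elements failing in a round carry at most $1/8$ of the weight. The final total weight is at most $(M+1)(9/8)^R$. Each element therefore fails at most $\log_2(M+1)+0.17R\le R/4$ audits.

Let $g=\operatorname{median}_jg_{P_j}$. Fix a pool element $z$ and a state $s$. At least $R/4$ of the rounds passed by $z$ have $g_{P_j}(s)\ge g(s)$. Thus $g\le(4/R)\sum_{j\text{ passed}}g_{P_j}$, and Lemma 7 gives
$$p_zg\le1800\eta+\frac{16}R\sum_{j=1}^Re_{P_j}(z).\tag{10}$$
For $z=z_0$, this reads $g(s_1)\le1800\eta$.

**Step 2: generalize beyond the pool.** The functions $W$ and the measure $\nu$ are fixed before the pool is drawn. Given them, the set $\mathcal X$ of pairs violating (10) depends only on $(P_1,\dots,P_R)\in\Theta^R$. A fixed set with $\sum_{(s,a)\in\mathcal X}\nu(s)>\eta$ is missed by the pool with probability at most $e^{-M\eta/(mA)}=e^{-R\ell}$. By a union bound over $\Theta^R$, the realized tuple has $\sum_{(s,a)\in\mathcal X}\nu(s)\le\eta$ with high probability.

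We have $[Tg](z)\le32p_zg$ for every $z$, and $Tg\le1$. Using (10) outside $\mathcal X$ and then (5),
$$\|g\|\le g(s_1)+\|Tg\|\lesssim H\eta+\frac1R\sum_j\|e_{P_j}\|+\|\mathbf 1_{\mathcal X}\|\lesssim\alpha.\tag{11}$$

**Step 3: pass from thresholds to means.** Fix $h,s,a$. Write $p=P^\star(\cdot\mid s,a)$, $p'=P_j(\cdot\mid s,a)$, $f=W_{h+1}$, $v=\operatorname{Var}_pf$, and $x=D_W(p,p')$. Let $B_t=\{f\ge t\}$ if $t>pf$, and $B_t=\{f<t\}$ otherwise. Rounding $f$ down to a multiple of $\eta$ gives
$$|p'f-pf|\le\eta+\eta\sum_{t\in\mathcal T}|p'(B_t)-p(B_t)|.$$
At most two thresholds have $|t-pf|<\eta$, and they contribute at most $2\eta$. For the others, Chebyshev's inequality gives
$$|p'(B_t)-p(B_t)|\le2x\sqrt{p(B_t)}+x^2\le\frac{2x\sqrt v}{|t-pf|}+x^2.$$
Over these thresholds, $\sum_t\eta/|t-pf|\le2\log(e/\eta)\le L$. Consequently,
$$|p'f-pf|\le2L\sqrt{\alpha\,v\,g_{P_j}(s)}+g_{P_j}(s)+3\eta.$$
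Here we used $x^2\le\alpha g_{P_j}(s)$ when $g_{P_j}(s)<1$; the bound is trivial when $g_{P_j}(s)=1$.

More than half of the rounds have $g_{P_j}(s)\le g(s)$. The median $q_h(s,a)$ therefore satisfies the same bound with $g(s)$. Cauchy–Schwarz and (11) finish the proof. □

### A.5 Proof of Lemma 9: total variance

Let $f$ be $V$ or $V-V'$, so $|f|\le1$ and $f_{H+1}=0$. Fix a policy, take expectations under $T$, and write $z_h=(s_h,a_h)$. Let $\bar f_h=\max_{i\le h}|f_i(s_i)|$ and $\bar f_0=0$.

**Step 1: telescope the variances.** Centering at $[Tf_{h+1}](z)$ gives
$$\operatorname{Var}_{P^\star(\cdot\mid z)}f_{h+1}\le[Tf_{h+1}^2](z)-[Tf_{h+1}](z)^2+4\kappa(z).$$
Sum over $h$, shift the index in the first term, and use $x^2-y^2\le2|x||x-y|$. The expected total variance is at most
$$2\,\mathbb E\sum_h\bar f_h\,\big|f_h(s_h)-[Tf_{h+1}](z_h)\big|+4\|\kappa\|.\tag{12}$$

**Step 2: bound the drift.** Put $\xi_h=Q_h-r_h-TV_{h+1}$ and $G_h=V_h(s_h)-[TV_{h+1}](z_h)$. Since $G_h\ge\xi_h(z_h)$, we have $|G_h|\le G_h+2|\xi_h(z_h)|$. The tower property and summation by parts give
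$$\mathbb E\sum_h\bar f_hG_h=\mathbb E\sum_h(\bar f_h-\bar f_{h-1})V_h(s_h)\le\mathbb E\bar f_H.$$
Thus $\mathbb E\sum_h\bar f_h|G_h|\le\mathbb E\bar f_H+2\mathcal E(Q)$, and likewise for $Q'$. For $f=V$, substitution in (12) proves the first claim. For $f=V-V'$, it bounds (12) by $4\mathbb E\bar f_H+4x+4\|\kappa\|$, where $x=\mathcal E(Q)+\mathcal E(Q')$.

**Step 3: bound the running maximum.** Let $\Psi_h$ be the optimal value under $T$ for the reward $|\xi_h|+|\xi'_h|$, where $\xi'$ is the residual of $Q'$. Backward induction gives $|V_h-V'_h|\le\Psi_h$. Under every policy, $\Psi_h(s_h)$ is a nonnegative supermartingale with $\Psi_1(s_1)\le x$. Ville's inequality gives $\mathbb P(\bar f_H\ge t)\le x/t$. Integrating yields $\mathbb E\bar f_H\le\alpha+x\log(1/\alpha)$, which proves the second claim. □

### A.6 Proofs of Theorems 3 and 4

**Step 1: contract the residual.** Let $\mathcal E'$ and $\mathcal E$ be the residuals before and after an epoch. Both are finite. The value $r_h+P^\star V_{h+1}$ lies in the clipping interval, so
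$$|Q_h-r_h-TV_{h+1}|\le\kappa+|q_h-P^\star W_{h+1}|+\big|(\widehat P-P^\star)(V_{h+1}-W_{h+1})\big|.$$
For probability laws $p,p'$ and $|f|\le1$, expand $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and integrate $f-pf$. This gives
$$|p'f-pf|\le2D(p,p')\sqrt{\operatorname{Var}_pf}+2D^2(p,p').$$
By (5), the last term of the residual has norm at most $2\sqrt{32\alpha\,\mathbb V(V-W)}+64\alpha$. Lemmas 6, 8, and 9 now yield
$$\mathcal E\lesssim L\sqrt{\alpha(\alpha+\mathcal E+\mathcal E')}.$$
The arithmetic-geometric mean inequality gives $\mathcal E\le(\mathcal E+\mathcal E')/3+O(L^2\alpha)$, that is, $\mathcal E\le\mathcal E'/2+O(L^2\alpha)$. Initially $\mathcal E(0)\le1$, and $2^{-L}\le\alpha$. After $L$ epochs, $\mathcal E\lesssim L^2\alpha$.

**Step 2: bound the policy error.** Telescoping shows that every policy has value at most $V_1(s_1)+\mathcal E$ under $T$. The greedy policy has value at least $V_1(s_1)-\mathcal E$. Also $0\le V^\pi_{P^\star}-V^\pi_T\le\|\kappa\|$ for every $\pi$. The normalized error is therefore at most $2\mathcal E+\|\kappa\|\lesssim L^2\alpha$. The implied constant does not depend on $C_1$ or $C_2$, so a large $C_2$ makes the error at most $\epsilon/H$.

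**Step 3: count the queries.** Phase I and the pools use $\widetilde O(dA\ell/\eta)$ queries. The probes of Phase II use $\widetilde O(A\ell/(\alpha\eta))$. Since $\sum_{t\in\mathcal T}1/t\le L/\eta$, the audits use $\widetilde O(dA/(\alpha\eta))$. Every queried state is $s_1$ or an earlier response. There are at most $dL+LR$ fits. Substituting $1/\alpha=\widetilde O(H/\epsilon)$ and $\eta=\alpha/H$ proves Theorem 3.

For Theorem 4, the stated $\alpha$ gives $15\sqrt\alpha+4900\alpha\le\epsilon/H$. Apply Lemma 6(i) and the count for Phase I. □

## B Proof of the lower bounds

### B.1 A common construction

We use a version of the waiting construction of Huang & Cheng (2026). Set $\Delta=32\epsilon/H\le1/4$ and $n=\lfloor H/4\rfloor\ge32$. Let $J\le d/6$ be a power of two and let $k\ge1$. Unless stated otherwise, $J$ is as large as possible and $k=1$.

The state $s_1$ is the root of a deterministic binary tree with $J$ leaves. Leaf $j$ leads to a uniform *waiting state* in $\{j\}\times[k]\times[n]$. One action redraws the waiting state within the same branch. Each other action leaves the waiting states permanently, and we call the corresponding pair an *exit*. The coordinate in $[k]$ divides the exits into $k$ blocks of size $F=Jn(A-1)$.

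Let $p_v(\pi)$ be the probability that $\pi$ takes exit $v$. It does not depend on the transitions at or after exits, and
$$\sum_vp_v(\pi)\le1,\qquad p_v(\pi)\le H/(kn)\le5/k.$$
Suppose one exit is designated in each of $\theta k$ blocks, all in the same branch. A policy that waits for at most $n$ draws takes a designated exit with probability at least $1-e^{-\theta}\ge\theta/2$. By (6), at least $H/2$ reward steps remain, even after $O(\log\Lambda)$ further transitions.

There are two absorbing states, good and bad, with rewards one and zero. The tree and waiting states use at most $3J\le d/2$ next-state distributions. Each kernel below uses at most $d/2$ more, and all its rows are mixtures of these distributions. Taking the mixture weights as $\phi$ gives rank at most $d$ and the norm conditions of Section 2.

### B.2 Proof of Theorem 10

We prove each of the three terms on a separate class. The class with the largest bound then proves the theorem.

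**Step 1: the terms of order $1/\epsilon^2$.** Give reward $1/2$ before absorption. An ordinary exit leads to good or bad with equal probability. A *special* exit leads to good with probability $1/2+\Delta$. Independently in each block, choose no special exit with probability $1/2$, and otherwise choose one uniformly. Assume $k=1$ or $J=1$, so that all special exits share a branch.

The gain $V^\pi_{P^\star}-H/2$ lies between zero and $H\Delta\sum_{v\text{ special}}p_v(\pi)$. By Appendix B.1, the expected optimal gain is at least $H\Delta/8=4\epsilon$. The output $\hat\pi$ of a PAC learner thus has expected gain at least $2\epsilon$, and
$$\mathbb E\sum_{v\text{ special}}p_v(\hat\pi)\ge1/16.$$

Let $N_v$ count the queries at $v$. Let $\mathbb E_v$ condition on $v$ being special, and let $\mathbb E_v^0$ condition on its block having no special exit. By the chain rule and convexity, the relative entropy of the second transcript law with respect to the first is at most $4\Delta^2\mathbb E^0_vN_v$. Moreover, $\mathbb E^0_vX\le2\mathbb EX$ for $X\ge0$. Pinsker's inequality gives
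$$\mathbb E_v\,p_v(\hat\pi)\le2\,\mathbb E\,p_v(\hat\pi)+\frac{10\Delta}k\sqrt{\mathbb EN_v}.$$
Each exit is special with probability $1/(2F)$. Summing over the $kF$ exits and applying Cauchy–Schwarz gives $1/16\le1/F+5\Delta\sqrt{N/(kF)}$. Since $F\ge32$, we conclude that $N\ge kF/(160\Delta)^2$.

The class has $(F+1)^k$ members. Taking $k=1$ gives $N=\Omega(H^3dA/\epsilon^2)$. Taking $J=1$ and $k=\lfloor\Lambda/\log(HA)\rfloor$ gives $N=\Omega(H^3A\Lambda/(\lambda\epsilon^2))$. In both cases $\log|\Theta|\le\Lambda$.

**Step 2: construct the lock.** Set $K=\lfloor\Lambda/(C_4\lambda^2)\rfloor$ for a large absolute constant $C_4$. If $K<2$, the third term is bounded by a constant times the first. Otherwise let $\Gamma=\lceil\log_2K\rceil=O(\lambda)$. If $d<4\Gamma+4$, the third term is bounded by a constant times the second. We may exclude both cases.

Let $N_0=FK/(8\Delta)$, and let $q$ be the least power of two with $q\ge12N_0^2$. Lock states are triples $(t,x,y)\in[\Gamma]\times\mathbb F_q^2$, where $t$ is the level. A kernel is specified by an exit $v^\star$, actions $a_1^\star,\dots,a_\Gamma^\star$, and polynomials $f_1,\dots,f_\Gamma$ over $\mathbb F_q$ of degree less than $K$. We draw all of these independently and uniformly.

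The state $(t,x,y)$ is a *key* if $y=f_t(x)$. Let $\mathrm{Unif}_t$ and $\mathrm{Key}_t$ be uniform on all states and on the keys of level $t$, respectively. Let $\mathrm{Unif}_{\Gamma+1}$ and $\mathrm{Key}_{\Gamma+1}$ be the point masses at bad and good. The transitions are as follows.

- Exit $v^\star$ has law $(1-\Delta)\mathrm{Unif}_1+\Delta\,\mathrm{Key}_1$. Every other exit has law $\mathrm{Unif}_1$.
- A key of level $t$ with action $a_t^\star$ has law $\mathrm{Key}_{t+1}$. Every other pair of level $t$ has law $\mathrm{Unif}_{t+1}$.

Only the good state is rewarded. Each kernel uses $2\Gamma+2\le d/2$ additional distributions. Since $\log q=O(\lambda)$,
$$\log|\Theta|\le\log F+\Gamma\log A+\Gamma K\log q=O(K\lambda^2),$$
which is at most $\Lambda$ for large $C_4$.

The optimal value is at least $H\Delta/4=8\epsilon$. To reach good, an episode must either draw from $\mathrm{Key}_1$ at $v^\star$ or hit a key in a uniform draw. Hence
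$$V^\pi_{P^\star}\le H\big(\Delta p_{v^\star}(\pi)+\Gamma/q\big)\le32\epsilon\,p_{v^\star}(\pi)+\epsilon.$$
An $\epsilon$-optimal policy must therefore have $p_{v^\star}\ge3/16$. A fixed policy meets this condition for at most five exits.

**Step 3: remove the keys from the transcript.** Suppose $N\le N_0$. Attach an independent Bernoulli$(\Delta)$ coin to each exit query, and use it to select the mixture component at $v^\star$. Call a response *tagged* in either of two cases: its query is $v^\star$ and the coin is one, or its query is a previously tagged state of level $t$ with action $a_t^\star$. The learner does not see the tags.

We compare the real experiment with two others that use the same tagging rule. In the *intermediate* experiment, tagged responses come from $\mathrm{Key}$, and all other responses to exit or lock queries come from $\mathrm{Unif}$. In the *reference* experiment, all these responses come from $\mathrm{Unif}$. Stop each experiment just before its $K$th tagged response, or just before a tagged response to a query of level $\Gamma$.

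In the intermediate experiment, condition on $v^\star$, $a^\star$, and the history with its tags. Each $f_t$ is then uniform among the polynomials passing through the tagged states of level $t$. Before stopping there are fewer than $K$ such states, so $f_t(x)$ is uniform at every $x$ that does not occur among them. This has two consequences.

First, a queried lock state that has not been tagged is a key with probability at most $1/q$. Indeed, if its $x$ occurs in a tagged state of the same level, then its $y$ is wrong. The real and intermediate experiments can be coupled to agree until an untagged key is queried.

Second, the conditional law of the next tagged lock state is within total variation $K/q$ of uniform. The stopped real and reference experiments are therefore within total variation $N(K+1)/q\le1/12$, jointly with $v^\star$ and the tags.

**Step 4: analyze the reference experiment.** Here the learner's transcript and output are independent of $v^\star$, $a^\star$, and the coins. The returned lock states are distinct except with probability $N^2/q^2\le1/12$. Fix a transcript in which they are distinct.

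Trace each queried lock state back to the query that returned it. A response can be tagged only if this unique chain starts at $v^\star$ with coin one and uses the actions $a_t^\star$. Each response is thus tagged with probability at most $\Delta/F$. For a query of level $\Gamma$, the probability is at most $\Delta A^{-\Gamma}/F\le\Delta/(FK)$. By Markov's inequality and a union bound, the experiment is stopped with probability at most $1/12+2N\Delta/(FK)\le1/3$.

By independence, $p_{v^\star}(\hat\pi)\ge3/16$ has probability at most $5/F$ in the reference experiment. The real success probability is therefore at most
$$\frac1{12}+\frac13+\frac5{32}<\frac34.$$
Every PAC learner must have $N>N_0=\Omega(H^2dA\Lambda/(\lambda^2\epsilon))$. □

### B.3 Proof of Theorem 11

**Step 1: construct the class.** Let $K=\lfloor\Lambda/2\rfloor$, and give reward $1/2$ before absorption. In the null kernel, every exit leads to a uniform state $x\in\mathbb F_2^K$. At $x$, the first action leads to good and all others lead to bad. For each exit $v$ and nonzero $\theta\in\mathbb F_2^K$, an alternative kernel changes the law at $v$ to $2^{-K}(1+\Delta(-1)^{\theta^\top x})$. Each kernel uses at most four additional distributions, and $\log|\Theta|\le\log(F2^K)\le\Lambda$.

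Consider the policy that waits for $v$ and then moves to good exactly when $\theta^\top x=0$. Its value is $H/2$ under the null and at least $H/2+H\Delta/8=H/2+4\epsilon$ under the alternative $(v,\theta)$. No output is $\epsilon$-accurate for both kernels.

**Step 2: bound the cost of testing one exit.** Choose $v$ whose expected query count $N_v$ under the null is at most $N/F$. Put $B=\lceil8N/F\rceil$. Consider the event that $N_v\le B$ and the output is accurate for the null. It has probability at least $5/8$ under the null and at most $1/4$ under each alternative at $v$.

This event depends only on the first $B$ responses at $v$ and on independent randomness whose law is common to these kernels. The null law of those $B$ responses and their uniform mixture over $\theta$ thus have total variation at least $3/8$. The $\chi^2$-divergence of the mixture from the null is then at least $9/16$. By orthogonality of parities, it equals
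$$\frac{(1+\Delta^2)^B-1}{2^K-1}.$$
Hence $B\Delta^2\ge(K-1)\log2$, and $N=\Omega(FK/\Delta^2)=\Omega(H^3dA\Lambda/\epsilon^2)$. □
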